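# The Worst-Case Duality Gap of Opportunistic Power Scheduling for Multi-server Wireless Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the duality gap of opportunistic power scheduling with continuous, possibly non-concave utilities and finitely many channel states. Lee, Mazumdar, and Shroff argued that this gap vanishes as the states become finer. We determine its worst-case size up to absolute constant factors. The answer depends on the whole state distribution $\pi$, on the margins $\delta_1\le\dots\le\delta_M$ by which a randomized schedule can exceed the $M$ normalized constraints, and on a parameter $m\le M$ that measures how many mobiles can be served at once. The relative gap of a feasible problem is $O(\min\{1,\eta\})$, where $\eta=\max_{i\le m}\Psi_i(\pi)/\delta_i$ for an explicit functional $\Psi_i$. This order is attained with minimum performance constraints whenever $M\ge2$, no state has probability above $1/2$, and the margins are at most $1/8$. The upper bound comes from a rounding theorem that loses no utility. For $m<M$, its proof uses the recently established Komlós bound.

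## I. Introduction

A base-station can gain efficiency by adapting its power allocation to the channel, but it must also meet long-run requirements for individual mobiles. Lee, Mazumdar, and Shroff [1] handle these requirements by Lagrangian duality. With non-concave utilities, the dual value may exceed the utility of every feasible schedule. Proposition 1 of [1] states that this gap tends to zero when the contribution of each channel state tends to zero. It gives no rate, and its proof produces only a nearly feasible schedule. Hence, it does not say how fine the states must be for a given system.

For atomless fading, the gap is zero under strict feasibility [2], [3]. For finitely many states, the available estimates are of two kinds. The first kind uses the Shapley–Folkman lemma [4], [5] and its refinements [6], [7], [8]. With $M$ constraints, about $M$ states have to be rounded. If $\pi_1\ge\pi_2\ge\cdots$ are the state probabilities, this changes a normalized constraint by $O(\sum_{s\le M}\pi_s)$. Dey and Xu [9] obtain faster decay under a local smoothness condition, which we do not impose.

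The second kind lets rounding errors cancel. Independent rounding [10] of the remaining states gives an error of order $(\log(2M)\sum_{s\le M}\pi_s^2)^{1/2}$. Spencer's theorem [11], in the form for sets of options given by Ambrus and Bozzai [12], gives $\sqrt M\pi_1$. The Komlós bound, proved by Guo, Fang, and Lu [14] (see also [15]), replaces $M$ by the squared length $m$ of the constraint vectors. Beck and Spencer [13] allow the error to depend on the index of the constraint. These balancing results are the closest to our work. However, they do not give the right order for a general state distribution.

In contrast, we obtain a bound that is optimal for each distribution and each list of margins, within the ranges stated in Proposition 3. The main step is a single rounding whose error in constraint $i$ is $O(\Psi_{\min\{i,m\}}(\pi))$ for every $i$. We also show that feasibility alone does not force the gap to vanish when the data vary with the number of states.

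Several ingredients are borrowed. We use rounding by repeated halving [16], [17], Gaussian partial coloring [18], the Gaussian correlation inequality [19], and hyperbolic cosine potentials [20]. Protecting constraints whose error has grown large is a standard device (see, e.g., [21]). The split of $\Psi_i$ into a sum and a sum of squares follows [22], and our determinant exchange argument adapts that for barycentric spanners [23]. We claim no novelty for equiprobable states with $m=M$.

In Section II, we describe the model. Section III contains the bounds on the gap, Section IV applies them to the three types of constraints in [1], and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

We use the downlink model of [1]. There are $M$ mobiles and $S$ states, with probabilities $\pi_1\ge\dots\ge\pi_S>0$. We put $\pi_s=0$ for $s>S$. In each state, a power vector is chosen from $X=\{\bar P\ge0:\sum_iP_i\le P_T\}$. The signal quality of mobile $i$ is
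$$\gamma_{s,i}(P_i)=\frac{N_iG_{s,i}P_i}{\theta G_{s,i}(P_T-P_i)+I_{s,i}},$$
where $N_i>0$ is a constant, $G_{s,i}\ge0$ is the path gain, $I_{s,i}>0$ is the noise, and $\theta\ge0$ is the orthogonality factor. Its utility is $U_{s,i}(P_i)=U_i(\gamma_{s,i}(P_i))$, where $U_i$ is continuous, nondecreasing and bounded, with $U_i(0)=0$.

Let $f_s(\bar P)=\sum_iU_{s,i}(P_i)$, and let $g_s=(g_{s,1},\dots,g_{s,M})$ be continuous on $X$. The scheduling problem and its dual are
$$\text{(P)}\qquad\max_{\bar P_s\in X}\ \sum_s\pi_sf_s(\bar P_s)\quad\text{s. t.}\quad\sum_s\pi_sg_s(\bar P_s)\ge K,$$
$$\text{(D)}\qquad\inf_{\mu\ge0}\ \Big\{\sum_s\pi_s\max_{\bar P\in X}\big[f_s(\bar P)+\mu\cdot g_s(\bar P)\big]-\mu\cdot K\Big\}.$$
We denote their values by $\sup(P)$ and $\inf(D)$.

A *schedule* assigns one power vector to each state. A *randomized schedule* assigns a finitely supported distribution on $X$ to each state. The performance vectors of randomized schedules form the compact convex set $\sum_s\pi_s\operatorname{conv}(f_s,g_s)(X)$. Hence, by the minimax theorem, $\inf(D)$ is the largest utility of a feasible randomized schedule, whenever one exists.

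We use two assumptions.

- **(A1)** For an integer $1\le m\le M$, we have $|g_{s,i}|\le1$ and $\sum_ig_{s,i}^2\le m$ on $X$, for all $s$.
- **(A2)** Some randomized schedule achieves at least $K_i+\delta_i$ in each constraint $i$, where $0<\delta_1\le\dots\le\delta_M$.

*Remark 1:* After rescaling the constraints, (A1) always holds with $m=M$. The order of the margins in (A2) is only a labeling of the constraints.

## III. Duality Gap of Power Scheduling

For a nonincreasing sequence $w\ge0$ and an integer $i\ge1$, let $h=\lfloor\log_2 2i\rfloor$ and define
$$\Psi_i(w)=\sum_{s\le h}w_s+\max_{1\le k\le i}\Big(\log_2\frac{2i}{k}\sum_{h<s\le k}w_s^2\Big)^{1/2}.\tag{1}$$
The quantity that governs the gap is
$$\eta=\max_{1\le i\le m}\frac{\Psi_i(\pi)}{\delta_i}.\tag{2}$$
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

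### A. Upper Bound

We first show that randomization can be removed without any loss of utility.

*Proposition 1: There is an absolute constant $C_0$ with the following property. Under (A1), for every randomized schedule there is a schedule with at least the same expected utility whose $i$th constraint value differs from that of the randomized schedule by at most $C_0\Psi_{\min\{i,m\}}(\pi)$, for all $i$.*

*Proof:* See Appendix A. ■

*Proposition 2: Assume (A1) and (A2). If $C_0\eta\le1$, then (P) is feasible. Whenever (P) is feasible,*
$$0\le\inf(D)-\sup(P)\le\min\{1,C_0\eta\}\,\inf(D).$$

*Proof:* Weak duality gives the first inequality. Since utilities are nonnegative, we may assume that $t=C_0\eta\le1$. Mix an optimal randomized schedule, with weight $1-t$, and the one in (A2), with weight $t$. The mixture has utility at least $(1-t)\inf(D)$ and constraint values at least $K_i+t\delta_i$. By (2),
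$$C_0\Psi_{\min\{i,m\}}(\pi)\le t\delta_{\min\{i,m\}}\le t\delta_i.$$
Hence, the schedule given by Proposition 1 is feasible. ■

Note that only the $m$ smallest margins enter the bound.

*Remark 2:* The proof also applies with $m=M$ and with $\pi$ replaced in (2) by the numbers $\pi_s\max_{i,\bar P}|g_{s,i}(\bar P)|$, sorted in nonincreasing order (Lemma 5). Since $\Psi_i(w)\le C\sqrt i\,w_1$, the hypothesis of [1] on the constraints already makes the relative gap vanish for fixed $M$ and fixed margins.

### B. Tightness

We call a constraint *void* if $g_{s,i}=0$ for all $s$ and $K_i=-\delta_i$.

*Proposition 3: Let $M\ge2$, $1\le m\le M$, $\pi_1\le1/2$, and $0<\delta_1\le\dots\le\delta_M\le1/8$. There is a feasible problem (P) with these parameters that satisfies (A1) and (A2) and has*
$$\inf(D)-\sup(P)\ge c\min\{1,\eta\}\,\inf(D)>0.$$
*In this problem $\theta=0$, and each constraint is either a minimum performance constraint ($g_{s,i}=U_{s,i}$) or void.*

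*Proof:* See Appendix B. ■

Thus, in this range of parameters, the worst relative gap $1-\sup(P)/\inf(D)$ has order exactly $\min\{1,\eta\}$. This identifies how much randomness a system needs.

*Corollary 1: Consider a sequence of parameters $(M,m,\pi)$ with $M\ge2$, $\pi_1\le1/2$, and one fixed margin $\delta\le1/8$ for all constraints. The worst relative gap tends to zero if and only if $H=\sum_{s\le\log_22m}\pi_s$ tends to zero.*

*Proof:* In (1), for $i\le m$, we have $\log_2(2i/k)\le2h$ and $\sum_{s>h}\pi_s^2\le\pi_h\le H/h$. Hence, $H\le\delta\eta\le H+\sqrt{2H}$. Now apply Propositions 2 and 3. ■

*Remark 3:* Some condition on the margins is necessary. Take $M=m=4$, $S\ge8$ equiprobable states, and $\delta_i=1/S$. Then $\eta=4$, and the maximum in (2) is attained at $i=4$. Case 2 of Appendix B gives feasible problems whose utilities and constraint functions are bounded independently of $S$, with $\inf(D)-\sup(P)\ge c$. Hence, Proposition 1 of [1] fails under feasibility alone if the data may vary with $S$.

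### C. Comparison with Earlier Bounds

For $S\ge i$ equiprobable states, $\Psi_i$ has order $\sqrt i/S$, in agreement with [11]. For unequal probabilities, it can be of smaller order than all the bounds listed in Section I. Let $S=m=M$ and
$$\pi_s\propto\frac1{\sqrt s\,\ln(e^2M/s)}.$$
The right-hand sides sum to a number between $\sqrt M/2$ and $\sqrt M$. Comparison with an integral gives $\sum_{s\le k}\pi_s^2\le C/(M\ln(e^2M/k))$, and so $\Psi_i(\pi)\le C/\sqrt M$ for all $i\le M$. The orders of the resulting error bounds are as follows.

| Method | Error in each constraint |
|---|---|
| Shapley–Folkman [4], [5] | $1$ |
| Vector balancing [11], [12], [14] | $1/\ln M$ |
| Independent rounding [10] | $\sqrt{\ln M/M}$ |
| Proposition 1 | $1/\sqrt M$ |

The last bound cannot be deduced from the Euclidean lengths of the rows and columns of the array $(\pi_sg_{s,i})$. Indeed, for large $M$, apply Lemma 6 to $\lceil\sqrt M\rceil$ weights equal to $cM^{-3/4}$ and $\lfloor M/\ln^2M\rfloor$ rows. This gives an array with rows of length at most $\|\pi\|_2$ and columns of length at most $\sqrt M\pi_s$, whose error is at least $c\sqrt{\ln M/M}$.

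## IV. Examples

### A. Minimum Performance Constraint

Let $g_{s,i}=U_{s,i}\in[0,1]$. If at most $m$ mobiles can have positive utility at once, then (A1) holds.

Interference can also limit $m$. Suppose that $\theta>0$, $N_i\le N$, and $U_i(\gamma)\le\min\{1,a\gamma\}$. At most one mobile receives more than $P_T/2$, and each other mobile has $\gamma_{s,i}\le2NP_i/(\theta P_T)$. Hence,
$$\sum_iU_{s,i}^2\le\sum_iU_{s,i}\le1+2aN/\theta.$$
The errors in Proposition 1 are then bounded independently of the number of mobiles, although the margins may still depend on that number.

### B. Utility Based Fairness Constraint

Suppose that mobile $i$ must receive at least a fraction $b_i$ of the expected total utility, where $0<b_1\le\dots\le b_M$ and $\sum_ib_i\le1$. Assume that $U_{s,i}\le1$ and $\sum_iU_{s,i}^2\le m$. Then, without any margin assumption,
$$\inf(D)-\sup(P)\le\Delta:=C_0\max_{i\le m}\frac{\Psi_i(\pi)}{b_i}.$$

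To see this, note that zero power is feasible, so we may assume that $t=\Delta/\inf(D)<1$. An optimal randomized schedule gives mobile $i$ an expected utility $u_i\ge b_i\inf(D)$. Proposition 1, applied with $g_{s,i}=U_{s,i}$, gives a schedule in which mobile $i$ receives at least $u_i-b_i\Delta\ge(1-t)u_i$. Each $U_{s,i}$ is continuous and depends only on $P_i$. Hence, we can scale down the powers of each mobile until it receives exactly $(1-t)u_i$. This schedule is feasible and has utility $\inf(D)-\Delta$.

### C. Resource Based Fairness Constraint

Let $g_{s,i}=P_i/P_T$ and $K_i=b_i\ge0$, where $\sum_ib_i<1$. Then (A1) holds with $m=1$, and (A2) holds with $\delta_i=(1-\sum_jb_j)/M$. Since $\Psi_1(\pi)=\pi_1$, the relative gap is at most $C_0M\pi_1/(1-\sum_jb_j)$.

## V. Conclusion

We have replaced the qualitative statement that the duality gap vanishes with a bound in terms of the state distribution, the margins, and the effective number of servers. For at least two mobiles, state probabilities at most $1/2$, and margins at most $1/8$, the bound is attained within the scheduling model up to an absolute constant. Our results concern the existence of good schedules and the worst case over utilities and gains. We have not optimized the constants or given an efficient rounding algorithm.

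## Appendix A: Proof of Proposition 1

We use two known theorems.

- **Gaussian correlation** [19]. If $\Gamma$ is the standard Gaussian measure on $\mathbb R^d$ and $\Omega_1,\Omega_2$ are closed, convex and symmetric about the origin, then $\Gamma(\Omega_1\cap\Omega_2)\ge\Gamma(\Omega_1)\Gamma(\Omega_2)$.
- **Komlós bound** [14, Theorem 1.1]. Any finite list of vectors of Euclidean length at most $1$ has a signed sum of $\ell_\infty$-norm less than $3\sqrt{2\pi}<8$.

The second is needed only when $m<M$.

*Lemma 1: Let $w,w'\ge0$ be nonincreasing. Then $\sqrt i\,w_i\le\Psi_i(w)$. If $i\le i'\le2i$ and $w'_s\le w_{\lceil s/2\rceil}$ for all $s$ (in particular, if $w'=w$), then $\Psi_{i'}(w')\le6\Psi_i(w)$.*

*Proof:* Taking $k=i$ in (1) gives $\Psi_i(w)\ge(\sum_{s\le i}w_s^2)^{1/2}\ge\sqrt i\,w_i$.

Let $h$ and $h'$ correspond to $i$ and $i'$, and let $H=\sum_{s\le h}w_s$. Since $h\le h'\le2h$, we have $\sum_{s\le h'}w'_s\le2H$ and $w'_h\le2H/h$. For $k'\le i'$, put $k=\lceil k'/2\rceil\le i$ and $L=\log_2(2i/k)$. Then $\log_2(2i'/k')\le2L\le4h$, and
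$$\sum_{h'<s\le k'}(w'_s)^2\le\frac{4H^2}h+2\sum_{h<s\le k}w_s^2.$$
So the square root in (1) for $w'$ and $k'$ is at most $4H+2(L\sum_{h<s\le k}w_s^2)^{1/2}$. ■

We now fix some terms. Each state has a finite set of options $Y_s\subset\mathbb R\times\mathbb R^M$, where coordinate $0$ is the utility, and a given point $x_s\in\operatorname{conv}Y_s$. The *difference set* $V_s\subset\mathbb R^M$ consists of the differences of two options, with coordinate $0$ deleted. A *rounding* of a set $J$ of states is a choice of $y_s\in Y_s$, $s\in J$, such that coordinate $0$ of $\sum_{s\in J}(y_s-x_s)$ is nonnegative. Coordinates $1,\dots,M$ of this sum form its *error*.

*Lemma 2: Let $|J|\le n$ and $V\supset\bigcup_{s\in J}V_s$, and let $Q$ be closed, convex and symmetric. Suppose that, for every integer $t\ge1$, every list of at most $tn$ vectors from $V$ has a signed sum in $\sqrt t\,Q$. Then $J$ has a rounding with error in $2Q$.*

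*Proof:* First suppose that each $x_s$ is the average of a list of $2^k$ options. Split each list into pairs, and keep one option from each pair. The sum of the averages changes by $2^{-k}$ times a signed sum of at most $2^{k-1}n$ differences. Choose the signs so that the change in coordinates $1,\dots,M$ lies in $2^{-k}2^{(k-1)/2}Q$. If the utility decreases, reverse all the signs.

Repeat until each list has one option. Since $\sum_{k\ge1}2^{-k}2^{(k-1)/2}<2$, the error lies in $2Q$. General points $x_s$ are limits of such averages, and there are only finitely many choices of options, so the claim follows. ■

For $p\in\mathbb R_+^M$, define the Orlicz seminorm
$$|y|_p=\inf\Big\{\tau>0:\sum_ip_i\big(e^{y_i^2/\tau^2}-1\big)\le1\Big\}.$$

*Lemma 3: Let $\|v\|_\infty\le\omega$ and $\|v\|_2^2\le m\omega^2$ for all $v\in V$. Let $\varphi_1,\varphi_2,\dots$ be a finite list of linear forms with $|\varphi_q|\le\omega$ on $V$. Let $\mathcal P$ be a family of at most $5n$ vectors $p\ge0$ with $\sum_ip_iv_i^2\le\omega^2$ on $V$. Then every list of at most $n$ vectors from $V$ has a signed sum $y$ such that*

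- *(a) $|\varphi_q(y)|\le C\omega\min\{\sqrt q,\sqrt{n\ln(e+q/n)}\}$ for all $q$;*
- *(b) $\|y\|_\infty\le C\omega\sqrt{n\ln(e+m/n)}$;*
- *(c) $|y|_p\le C\omega\sqrt n$ for all $p\in\mathcal P$.*

*Further, any set of at most $n$ states with difference sets in $V$ has a rounding whose error satisfies (a)–(c).*

*Proof:* Replacing $n$ by $tn$ multiplies the three bounds by at most $\sqrt t$. So the last statement follows from the first and Lemma 2. We may take $\omega=1$.

Suppose that $d\le n$ vectors $v_1,\dots,v_d$ are still unsigned, and put $y(x)=\sum_sx_sv_s$. Let $b(u)=\min\{u,\sqrt{\ln(e+u)}\}$, and let $\kappa$ be a large absolute constant. Let $\Omega\subset\mathbb R^d$ be defined by the conditions
$$|\varphi_q(y(x))|\le\kappa\sqrt d\,b(q/d),\qquad|y_i(x)|\le\kappa\sqrt{d\ln(e+m/d)},\qquad|y(x)|_p\le\kappa(nd)^{1/4},$$
for all $q$, $i$ and $p$. Each condition defines a closed symmetric convex set. We call minus the logarithm of its Gaussian measure its *cost*. Let $x$ be a standard Gaussian vector and $Z$ a standard normal variable.

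For the first family, $\varphi_q(y(x))$ has variance at most $d$. Since $b$ is increasing, the total cost is at most
$$d\int_0^\infty-\ln\Pr\big(|Z|\le\kappa b(u)\big)\,du.$$
The integral is finite for $\kappa\ge2$, and it tends to zero as $\kappa\to\infty$ by dominated convergence.

For the second family, the variances $\sigma_i^2$ of $y_i(x)$ satisfy $\sigma_i^2\le d$ and $\sum_i\sigma_i^2\le md$. For $\tau^2\ge2d$,
$$\Pr(|y_i|>\tau)\le2e^{-\tau^2/2\sigma_i^2}\le2(\sigma_i^2/d)e^{-\tau^2/2d}.$$
So the failure probabilities sum to at most $2m(e+m/d)^{-\kappa^2/2}\le2de^{1-\kappa^2/2}$.

For the third family, put $\tau^2=\kappa^2\sqrt{nd}\ge8d$. By convexity, $e^{uZ^2}-1\le8u(e^{Z^2/8}-1)$ for $0\le u\le1/8$, and $e^{Z^2/8}-1$ has $L^2$-norm less than $1$. Hence, $\sum_ip_i(e^{y_i^2/\tau^2}-1)$ has $L^2$-norm at most $8\sum_ip_i\sigma_i^2/\tau^2\le8d/\tau^2$. Each condition therefore fails with probability at most $64d/(\kappa^4n)$. These probabilities sum to at most $320d/\kappa^4$.

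In the last two families, each failure probability is at most $1/2$ for large $\kappa$, so each cost is at most twice that probability. We can thus fix $\kappa$ so that the total cost is at most $d/32$. Gaussian correlation gives $\Gamma(\Omega)\ge e^{-d/32}$.

By symmetry, $\Gamma(\Omega+u)\ge e^{-\|u\|_2^2/2}\Gamma(\Omega)$. So $\Gamma(\Omega+\varepsilon/4)\ge e^{-d/16}$ for every sign vector $\varepsilon$, and some point lies in at least a fraction $e^{-d/16}$ of these translates. By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of the sign vectors agree with a given one in more than $3d/4$ places. Hence, two of these translates have sign vectors $\varepsilon,\varepsilon'$ that differ in at least $d/4$ places. The vector $(\varepsilon-\varepsilon')/2$ lies in $4\Omega$. We use its nonzero entries as signs and repeat with the remaining vectors.

The numbers of unsigned vectors satisfy $d_0\le n$ and $d_{t+1}\le3d_t/4$. We have $b(u)/\sqrt u\le\min\{\sqrt u,Cu^{-1/4}\}$, and $q/d_t$ grows at least geometrically. Therefore, $\sum_t\sqrt{d_t}\,b(q/d_t)\le C\sqrt q$. Since $d\ln(e+q/d)$ increases with $d$, we also have
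$$\sum_t\sqrt{d_t\ln(e+q/d_t)}\le\sum_t\sqrt{(3/4)^tn\big(t+\ln(e+q/n)\big)}\le C\sqrt{n\ln(e+q/n)}.$$
This proves (a), and the same sum with $q=m$ proves (b). Finally, (c) follows from $\sum_t(nd_t)^{1/4}\le C\sqrt n$. ■

The next lemma treats any number of states of equal weight. Its proof preserves the first $m$ coordinates exactly while applying the Komlós bound to the others.

*Lemma 4: Any finite list $v_1,\dots,v_n\in\mathbb R^M$ with $\|v_s\|_\infty\le1$ and $\|v_s\|_2^2\le m$ has a signed sum $y$ with $|y_i|\le C\sqrt{\min\{i,m\}}$ for all $i$.*

*Proof:* Let $B$ be the matrix with columns $v_s/\sqrt m$, and let $A$ consist of its first $m$ rows. It suffices to find $x\in[-1,1]^n$ such that
$$Ax=0,\qquad\|Bx\|_\infty\le32,\qquad|\{s:|x_s|<1\}|\le Cm.\tag{3}$$
Indeed, we can then round the fractional entries by Lemma 3, with options $(0,\pm v_s)$ and the coordinates as linear forms. By (a) and (b), this adds at most $C\sqrt{\min\{i,m\}}$ to coordinate $i$. If $m=M$, any vertex of $\{x\in[-1,1]^n:Ax=0\}$ satisfies (3).

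In general, put $\xi=1/32$ and give $\mathbb R^n$ the inner product with norm $\|u\|^2=\|u\|_2^2+\xi^2\|Bu\|_2^2$. Orthogonality below refers to this inner product. Let $\Pi$ be the orthogonal projection onto $E=(\ker A)^\perp$, so that $\dim E\le m$. For $J\subset\{1,\dots,n\}$, let $\Pi_J$ be the orthogonal projection onto the coordinate subspace $\mathbb R^J$, and let $T_J=\Pi\Pi_J\Pi$, viewed as an operator on $E$. Choose $J$ to maximize
$$(1+\xi^2)^{-|J|}\det T_J.$$
The full index set gives the identity operator, so the maximum is positive and $T_J$ is invertible.

We first bound $|J|$. The operator $R=\Pi_J\Pi T_J^{-1}\Pi\Pi_J$ is an orthogonal projection of rank $\dim E$ with range in $\mathbb R^J$. For $s\in J$, let $\nu_s\in\mathbb R^J$ be a unit vector orthogonal to $\mathbb R^{J\setminus\{s\}}$. Deleting $s$ subtracts $(\Pi\nu_s)(\Pi\nu_s)^*$ from $T_J$, which multiplies the determinant by $1-\langle\nu_s,R\nu_s\rangle$. By maximality,
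$$\langle\nu_s,R\nu_s\rangle\ge\xi^2/(1+\xi^2).$$
For $u\in\mathbb R^J$, we have $\langle\nu_s,u\rangle=u_s\langle\nu_s,e_s\rangle$, and so $\sum_{s\in J}\langle\nu_s,u\rangle^2\le(1+\xi^2)\|u\|^2$. Summing over an orthonormal basis of the range of $R$ gives $\sum_{s\in J}\langle\nu_s,R\nu_s\rangle\le(1+\xi^2)m$. Hence, $|J|\le4m/\xi^2$.

Now let $s\notin J$. Write $e_s=\Pi_Je_s+r\nu$, where $r>0$ and $\nu$ is a unit vector orthogonal to $\mathbb R^J$. The $s$th coordinate of $r\nu$ is $1$, so $1\le r^2\le\|e_s\|^2\le1+\xi^2$ and $\|\Pi_Je_s\|\le\xi$. Adding $s$ to $J$ multiplies the determinant by $1+\langle\Pi\nu,T_J^{-1}\Pi\nu\rangle$. By maximality, this inner product is at most $\xi^2$.

The vector $u'=\Pi_JT_J^{-1}\Pi\nu$ satisfies $\Pi u'=\Pi\nu$ and $\|u'\|^2=\langle\Pi\nu,T_J^{-1}\Pi\nu\rangle\le\xi^2$. Therefore, the vector $u^s=\Pi_Je_s+ru'\in\mathbb R^J$ satisfies
$$A(e_s-u^s)=0,\qquad\|u^s\|\le3\xi.$$
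It follows that the vectors $(u^s/\xi,\ B(e_s-u^s))$, $s\notin J$, have Euclidean length at most $4$. The Komlós bound gives signs $\varepsilon_s$ for which their signed sum has $\ell_\infty$-norm at most $32$.

Put $x=\sum_{s\notin J}\varepsilon_s(e_s-u^s)$. Its entries are $\pm1$ outside $J$, and have absolute value at most $32\xi=1$ on $J$. Thus, (3) holds. ■

*Lemma 5: Let $w$ be nonincreasing, and suppose that $\|v\|_\infty\le w_s$ and $\|v\|_2^2\le mw_s^2$ for all $v\in V_s$. Then the set of all states has a rounding whose error in coordinate $i$ is at most $C\Psi_{\min\{i,m\}}(w)$ in absolute value, for all $i$.*

*Proof:* We round disjoint sets of states separately and add the errors.

*Step 1: States of small weight.* By Lemmas 4 and 2, the states $s>m$ can be rounded with error at most $Cw_m\sqrt{\min\{i,m\}}$ in coordinate $i$. By Lemma 1, this is within the required bound. States with $w_s=0$ are rounded without error by choosing an option of largest utility. We may therefore assume that $w_s=0$ for $s>m$ and that $w_1>0$.

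*Step 2: Blocks and levels.* Put $n_0=1$. While $w_{n_{j-1}}>0$, let $\omega_j=w_{n_{j-1}}$, and let $n_j$ be the least power of two greater than $n_{j-1}$ with $w_{n_j}\le\omega_j/2$. *Block* $j$ consists of the remaining states with $n_{j-1}\le s<n_j$. We have
$$n_j\le2m,\qquad\omega_{j+1}\le\omega_j/2,\qquad w_s\ge\omega_j/2\ \text{ for }s\le n_j/2.$$
The intervals $I_j=(n_j/4,n_j/2]$ are disjoint, and $I_j$ contains at least $n_j/4$ integers. Hence,
$$n_j\omega_j\le8\sum_{s\in I_j}w_s,\qquad n_j\omega_j^2\le16\sum_{s\in I_j}w_s^2.\tag{4}$$

The *level* of coordinate $i$ is the least power of two $\rho\ge\min\{i,m\}$. Let $R_\rho$ be the set of coordinates of level $\rho$. If $\rho<m$, then $|R_\rho|\le\rho$. So, for every level and every difference vector $v$ of block $j$,
$$\sum_{i\in R_\rho}v_i^2\le\rho\omega_j^2.\tag{5}$$

For a given level, write $h=\log_22\rho$, $T=\Psi_\rho(w)$, and $d_j=\log_2(2\rho/n_j)$. By Lemma 1, it suffices to bound the error on $R_\rho$ by $CT$. From (1), (4), Lemma 1, and the geometric decay of $\omega_j$, we obtain
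$$\sum_{n_j<4h}n_j\omega_j\le16T,\qquad\sum_{n_j\ge4h}\omega_j\le4w_h\le\frac{4T}h,\qquad\sum_{n_j>\rho}\omega_j\le4w_\rho\le\frac{4T}{\sqrt\rho},\tag{6}$$
$$\sum_{j'\le j,\ n_{j'}\ge4h}n_{j'}\omega_{j'}^2\le\frac{16T^2}{d_j}\qquad\text{if }4h\le n_j\le\rho.\tag{7}$$

For this level, we divide the blocks into four zones. A block is *small* if $n_j<4h$. Any other block is *far* if $n_j<\sqrt\rho$, *near* if $\sqrt\rho\le n_j\le\rho$, and *large* if $n_j>\rho$.

*Step 3: Rounding a block.* We round the blocks in increasing order. For each level, we keep two running sums, one of the errors of its far blocks and one of the errors of its near blocks. For such a sum $z$, we use the potentials
$$\Phi(z)=\rho+\sum_{i\in R_\rho}\big(\cosh(\lambda z_i)-1\big),\qquad\lambda=d/T.$$
We take $d=h$ for the far sum, and each of $d=1,\dots,h$ for the near sum. A potential is *active* at a block if that block belongs to its zone.

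At a block with $n_j=2^k$, at most $n_j/4$ far potentials are active, since they have $4h\le n_j$. At most $(k+1)(2k+1)\le4n_j$ near potentials are active, since they have $n_j\le\rho\le n_j^2$. So at most $5n_j$ potentials are active.

For each active potential, define
$$p_i=\frac{\cosh(\lambda z_i)}{\Phi(z)}\quad(i\in R_\rho),\qquad\varphi(y)=\frac1{\sqrt2\,\Phi(z)}\sum_{i\in R_\rho}y_i\sinh(\lambda z_i),$$
with $p_i=0$ outside $R_\rho$. Let $v$ be a difference vector of the block. By (5) and $\|v\|_\infty\le\omega_j$, we have $\sum_ip_iv_i^2\le\omega_j^2$. The Cauchy–Schwarz inequality and the identity $\sinh^2=(\cosh-1)(\cosh+1)$ then give $|\varphi(v)|\le\omega_j$.

We call $i\in R_\rho$ *flagged* at a near block if its near sum, before that block, satisfies $|z_i|>C_2T$. The constant $C_2$ is fixed in Step 5. We form three lists of linear forms:

1. all coordinates, in their natural order;
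2. the forms $\varphi$ of the active potentials, by increasing level;
3. the flagged coordinates, by decreasing level.

We interleave these lists, padding with zero forms, so that the $q$th form of each list has position at most $3q$. We then round block $j$ by Lemma 3, with $n=n_j$, $\omega=\omega_j$, this combined list, and the vectors $p$ above. Let $y$ be the error. For $i\in R_\rho$,
$$|y_i|\le C\omega_j\min\Big\{\sqrt\rho,\sqrt{n_j\ln(e+\rho/n_j)}\Big\}.\tag{8}$$
For $i\le m$, this follows from (a) and the first list. For $i>m$, it follows from (b), since $\rho\ge m$ and $n_j\ln(e+m/n_j)\le n_j+m\le3m$.

*Step 4: Growth of the potentials.* For real $u,u'$ and $\alpha,\beta\ge0$, we have
$$\cosh(u+u')\le\cosh u+u'\sinh u+(e^{|u'|}-1-|u'|)\cosh u,$$
$$e^{\alpha\beta}-1-\alpha\beta\le\tfrac12\alpha^2e^{\alpha^2/2}\beta^2e^{\beta^2/2}\le(e^{\alpha^2}-1)(e^{\beta^2}-1).$$
Let $\tau=C\omega_j\sqrt{n_j}$ be the bound in (c), and take $\alpha=\lambda\tau$ and $\beta=|y_i|/\tau$. For each active potential, we get
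$$\frac{\Phi(z+y)}{\Phi(z)}\le e^{\lambda^2\tau^2}+\sqrt2\lambda|\varphi(y)|\le\exp\big(\lambda^2\tau^2+\sqrt2\lambda|\varphi(y)|\big).$$

The form $\varphi$ has position at most $1+2+\dots+h\le h^2$ in the second list. So (a) gives $|\varphi(y)|\le Ch\omega_j$. We now sum over the blocks of the zone and use (6) and (7). After block $j$ of its zone, each potential satisfies
$$\ln(\Phi/\rho)\le C_1\big(d^2/d_j+d\big).\tag{9}$$
The constant $C_1$ does not depend on $C_2$, since the contents of the third list played no role.

*Step 5: The total error.* Fix $i\in R_\rho$. Any rounding of block $j$ has error at most $n_j\omega_j$. So the small blocks contribute at most $16T$, by (6). The large blocks contribute at most $CT$, by (8) and (6).

For far blocks, $d_j\ge h/2$. Hence, (9) gives $\cosh(hz_i/T)\le\Phi\le\rho e^{3C_1h}$. Since $\ln\rho\le h$, the far blocks contribute at most $CT$.

It remains to treat the near blocks. Fix $C_2$ so that $\cosh(C_2d)-1\ge4^de^{2C_1d}$ for all $d\ge1$. Just before near block $j$, consider the potential with $d=d_j$. Earlier near blocks have $d_{j'}>d_j$, so (9) gives $\Phi\le\rho e^{2C_1d_j}$. Hence, the number of flagged coordinates of level $\rho$ is at most
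$$\rho4^{-d_j}=n_j^2/(4\rho).$$
This holds at every level for which block $j$ is near. Summing over the levels at least $\rho$, we see that a flagged coordinate of level $\rho$ has position at most $n_j^2/(2\rho)$ in the third list. By (a) and (7), its error in this block is at most
$$C\omega_jn_j/\sqrt\rho\le CT\sqrt{n_j/\rho}.\tag{10}$$
Whether or not $i$ is flagged, (8) and (7) bound its error in this block by $C\omega_j\sqrt{n_jd_j}\le CT$.

If there are near blocks, then $i$ is not flagged at the first one. Consider the last near block at which it is not flagged. After that block, $|z_i|\le(C_2+C)T$. The later errors obey (10), and they sum to at most $CT$ because the $n_j$ are distinct powers of two not exceeding $\rho$. ■

To prove Proposition 1, let $Y_s$ consist of the points $\pi_s(f_s(\bar P),g_s(\bar P))$ with $\bar P$ in the support of the randomized schedule, and let $x_s$ be their mean under that schedule. By (A1), Lemma 5 applies with $w_s=2\pi_s$. We take $C_0$ to be twice the constant in that lemma. ■

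## Appendix B: Proof of Proposition 3

*Lemma 6: For every $r\ge2$ and every finitely supported nonincreasing $w\ge0$, there are numbers $b_{q,s}\in[-1,1]$, $1\le q\le r$, such that every sign vector $\varepsilon$ satisfies*
$$\min_q\sum_sw_s\varepsilon_sb_{q,s}\le-c_1\Psi_r(w).$$

*Proof:* We claim that, for every $r\ge1$, there are at most $32r$ rows such that each $\varepsilon$ makes some row sum at least $c\Psi_r(w)$ in absolute value. This implies the lemma. For $r\ge64$, use the claim with $\lfloor r/64\rfloor$, append the negatives of the rows, pad with zero rows, and apply Lemma 1 at most seven times. For $2\le r<64$, use the rows $\pm e_1$, the identity $\Psi_1(w)=w_1$, and Lemma 1.

To prove the claim, write $\Psi_r(w)=H+\sigma\sqrt L$, where $k$ attains the maximum in (1) and
$$H=\sum_{s\le h}w_s,\qquad\sigma^2=\sum_{h<s\le k}w_s^2,\qquad L=\log_2(2r/k).$$
If $\sigma\sqrt L\le4H$, use all $2^h\le2r$ sign patterns on the first $h$ indices. One of them gives the sum $H\ge\Psi_r(w)/5$.

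Otherwise, since $L\le2h$, we have $w_{h+1}\le H/h\le\sigma/(2\sqrt L)$. Deal the indices $h<s\le k$ cyclically into $t=\lceil L/8\rceil\le L$ groups. The sums of $w_s^2$ over the groups differ by at most $w_{h+1}^2$, so each is at least $\sigma^2/(2t)$.

Fix $\varepsilon$, and take a row of independent uniform signs on these indices. The fourth moment of a group sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each group sum is at least $\sigma/(2\sqrt{2t})$ with probability at least $3/32>1/16$. Hence, the row sum is at least $\sigma\sqrt L/8$ with probability at least
$$16^{-t}\ge2^{-L}/16=k/(32r).$$
With $32r$ independent rows, the probability that all fail for this $\varepsilon$ is at most $e^{-k}$. At most $2^k$ sign vectors matter, and $2^ke^{-k}<1$. So some choice of rows works for every $\varepsilon$. ■

*Reduction to finite menus.* In a *menu system*, each mobile is either *steep* or *flat*, and has a *value* in $[0,1]$ in each state. Values not specified below are zero. In each state, we serve either one steep mobile of positive value or all the flat mobiles. Served mobiles receive their values, and the others receive zero. Mobile $M$ is steep and unconstrained, and the objective is its expected receipt. Some other mobiles have minimum performance constraints, and the remaining constraints are void.

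Suppose that such a system is feasible and has the required margins. Let $p^*$ be its optimal value, and let $d^*>0$ be the value of some feasible randomized schedule. We show that it yields a problem (P) with relative gap at least $(1-p^*/d^*)/2$, provided that $p^*<d^*$.

Take $\theta=0$ and $N_i=I_{s,i}=P_T=1$, so that $\gamma_{s,i}=G_{s,i}P_i$. Let $\xi>0$ be small, and put $\Lambda=\xi^{-1/\xi}>2$.

- A flat mobile has utility $\min\{1,\gamma^\xi\}$. In a state where its value is $a$, its gain is $a^{1/\xi}$, so it receives $aP_i^\xi$.
- A steep mobile has utility $\min\{1,\Lambda(\gamma-1)^+\}$ and gain $1+a/\Lambda$. It receives $a$ at full power, never more, and nothing at powers up to $1-1/\Lambda$.

If a steep mobile receives positive utility, then the other steep mobiles receive nothing and each flat mobile receives at most $\xi$. If the flat mobiles share the power equally, each receives at least $M^{-\xi}$ times its value. Put $\zeta=\max\{\xi,1-M^{-\xi}\}$. Then every power vector is dominated by a menu option, and every menu option by a power vector, up to $\zeta$ for flat mobiles and exactly for steep ones.

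Lower each minimum performance threshold by $\zeta$. Feasibility, the margins, and the value $d^*$ carry over to (P). Conversely, a feasible schedule of (P) gives a menu schedule that misses the original thresholds by at most $2\zeta$. There are finitely many menu schedules, so for small $\xi$ it meets those thresholds.

Finally, multiply the utility of mobile $M$ by $W$. Then $\sup(P)\le Wp^*+M$ and $\inf(D)\ge Wd^*$. Taking $W\ge2M/(d^*-p^*)$ gives the stated relative gap.

It remains to construct a menu system with at most $m$ constrained mobiles, so that (A1) holds, and with $1-p^*/d^*\ge c\min\{1,\eta\}$. Let $i\le m$ attain the maximum in (2).

*Case 1: $i\le3$.* By (1), $\Psi_i(\pi)\le3\pi_1$. Put $\delta=\delta_1$ and $\alpha=\min\{1,\pi_1/\delta\}$, so that $\alpha\ge\min\{1,\eta\}/3$.

Only mobile $1$ is constrained. It is flat and has threshold $\alpha\delta/2$. In state $1$, mobiles $1$ and $M$ have values $\alpha\delta/\pi_1$ and $\alpha\delta/(2\pi_1)$, respectively. In all other states, both have value $\delta/(1-\pi_1)$.

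Serve each of the two mobiles with probability $1/2$ in state $1$. Serving mobile $1$ in the other states then gives margin $\delta$. Serving mobile $M$ there instead is feasible and gives $d^*=\delta(1+\alpha/4)$.

A schedule that serves mobile $1$ in state $1$ is feasible and has value at most $\delta$. A feasible schedule that serves mobile $M$ in state $1$ gains $\alpha\delta/2$ there, but must give up at least $\alpha\delta/2$ in the other states. Hence, $p^*\le\delta$ and $1-p^*/d^*\ge\alpha/5$.

*Case 2: $i\ge4$.* Put $\delta=\delta_i$ and $r=i-2$. The constrained mobiles are mobile $1$, which is steep, and the $r$ flat mobiles $q=2,\dots,i-1$.

Apply Lemma 6 to the weights $w=(\pi_1,\pi_3,\pi_5,\dots)$, indexing rows by the flat mobiles and columns by the odd states. Since $r\le i\le2r$, Lemma 1 gives $\Psi_i(\pi)\le6\Psi_r(w)$. Define
$$A(\varepsilon)=\sum_{s\text{ odd}}\pi_s\varepsilon_s,\qquad B_q(\varepsilon)=\sum_{s\text{ odd}}\pi_s\varepsilon_sb_{q,s}.$$
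Then, for every $\varepsilon$,
$$\min_qB_q(\varepsilon)\le-c_1\Psi_i(\pi)/6=-c_1\eta\delta/6.\tag{11}$$

Let $\beta=\min\{1,1/(C_0\eta)\}$. In an odd state $s$, mobile $1$ has value $\beta$ and flat mobile $q$ has value $\beta(1+b_{q,s})/2$. We write $\varepsilon_s=-1$ if mobile $1$ is served, and $\varepsilon_s=1$ otherwise.

The even states have total probability $\pi_E\ge(1-\pi_1)/2\ge1/4$. In these states, mobile $M$ has value $1$, and every constrained mobile has value $2\delta/\pi_E\le1$. The threshold of each constrained mobile is its expected receipt from the odd states under uniformly random signs.

With uniformly random signs, serving mobile $M$ in all even states is feasible and gives $d^*=\pi_E$. Serving mobile $1$ or the flat mobiles there, each with probability $1/2$, gives every constrained mobile margin $\delta$. Since the margins are ordered, (A2) holds.

For a schedule, let $u$ and $v$ be the fractions of $\pi_E$ in which mobile $1$ and the flat mobiles are served, respectively. The constraints read
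$$2\delta u\ge\beta A/2,\qquad2\delta v\ge-\beta(A+B_q)/4\quad\text{for all }q.\tag{12}$$

We check that they can be met. For $j\le i$, we have $\Psi_j(\pi)\le\eta\delta_j\le\eta\delta$. Apply Lemma 5 in dimension $i-1$, with $m$ replaced by $i-1$ and weights $2\pi_s$. Use the options $\pm\pi_s(0,1,b_{2,s},\dots,b_{i-1,s})$ in odd states, the single option $0$ in even states, and $x_s=0$. This gives signs with $|A|,|B_q|\le C_0\eta\delta$. Reversing them if necessary, we have $A\le0$. Then (12) holds with $u=0$ and $v=1$, by the choice of $\beta$.

Finally, add half of the first inequality in (12) to the second. Every feasible schedule satisfies $\delta u+2\delta v\ge-\beta B_q/4$ for all $q$. By (11), $u+v\ge c_1\beta\eta/48$. The value of the schedule is $\pi_E(1-u-v)$. Hence,
$$1-p^*/d^*\ge\frac{c_1}{48}\min\{\eta,1/C_0\}\ge c\min\{1,\eta\}.$$
This completes the proof. For the parameters of Remark 3, we have $d^*-p^*\ge c$, so $W$ can be taken to be an absolute constant. ■
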